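# Sweeping Flow Matching: Optimal-Distortion Constrained Generative Modeling over General Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge flow matching learns a distribution on a convex body by mapping the body radially to the unit ball. Its Wasserstein bound contains the factor $r_{\rm o}^2/r_{\rm i}$, where $r_{\rm i}$ and $r_{\rm o}$ are the inner and outer radii of the body. We show that this loss does occur, and that a different homeomorphism removes it. For every convex body in every dimension, we construct a homeomorphism from the ball with Lipschitz constant at most $\frac{\pi}{2}r_{\rm o}$ and inverse constant at most $2/r_{\rm i}$. The distortion thus falls from quadratic to linear in $r_{\rm o}/r_{\rm i}$, and with a suitable center it is optimal for each body up to an absolute constant. A variant brings the geometric factor in the Wasserstein bound within $1+\alpha$ of the circumradius, which no homeomorphism can beat. The construction uses nearest-point projections onto the convex hulls of a fixed body with shrinking balls. It costs more to evaluate than the gauge mapping. For star-convex sets, we prove that the quadratic loss cannot be avoided.

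## 1 Introduction

A generative model can satisfy a hard constraint $x\in\mathcal C$ by generating in the unit ball $\mathcal B$ and then applying a homeomorphism $\mathcal B\to\mathcal C$. The Lipschitz constant of this map determines how much it magnifies learning error. The constant of its inverse determines how much it stretches the data before training.

Gauge flow matching [GFM] uses the radial gauge mapping $\Phi$. Its main guarantee (Props. 4.1 and 5.2 there) is

$$
\mathcal W_2(p_{\rm data},p_\theta)\le\Big(2r_{\rm o}+\frac{r_{\rm o}^2}{r_{\rm i}}\Big)e^{1/2+L_\theta}\epsilon_\theta,\qquad L_{\Phi^{-1}}\le \frac{2}{r_{\rm i}}. \tag{1}
$$

Here $\epsilon_\theta$ and $L_\theta$ are the error and the Lipschitz constant of the learned field. The ratio $r_{\rm o}/r_{\rm i}$ is large even for regular bodies: it is at least $\sqrt n$ for a cube and $n$ for a simplex in $\mathbb R^n$. This paper removes that ratio from (1) and keeps the same inverse bound.

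▷ In Sec. 4, we construct the *sweeping mapping* $\Psi$, with $L_\Psi\le\frac\pi2r_{\rm o}$ and $L_{\Psi^{-1}}\le2/r_{\rm i}$. Its boundary version has constants $r_{\rm o}$ and $1/r_{\rm i}$. Both of these are exactly optimal for every centrally symmetric body.

▷ In Sec. 5, we prove $\mathcal W_2\le\frac\pi2r_{\rm o}e^{L_\theta}\epsilon_\theta$ and determine the exact infimum of the error constant over all homeomorphisms. We also bound the number of projections needed, independently of dimension.

▷ In Sec. 6, we extend the result to spherical and hyperbolic geometry and show that it fails for star-convex sets.

▷ In Sec. 7, we show that the gauge mapping attains the loss in (1), and that on the cube neither recentering nor linear preconditioning repairs its Lipschitz constant.

## 2 Related Work

**Constrained Generation:** Benton et al. (2023) bound the Wasserstein error of flow matching, and Xie et al. (2024) do so for reflected flows. Bound (1) is the latter result multiplied by $L_\Phi$. Guan et al. (2025) analyze mirror flow matching under a decay condition on the density near the boundary. Our estimate inside the ball is the usual Grönwall argument from this literature. The contribution here is geometric.

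**Bijective Maps:** The gauge mapping was brought into constrained learning by Tabas & Zhang (2022). Lipschitz estimates for radial parametrizations go back to Toranzos (1967) and Vrećica (1981). Licht (2024, Lemma 2.5) states the boundary constants $r_{\rm o}^2/r_{\rm i}$ and $1/r_{\rm i}$, which are the best general dimension-free bounds we know. Griepentrog et al. (2008) construct a volume-preserving bi-Lipschitz map from the ball to the cube. Liang et al. (2023) seek minimum-distortion homeomorphisms by training invertible networks.

**Sweeping Processes:** Successive projection onto a moving convex set is the catching-up algorithm of Moreau (1977). The closest idea to ours is due to Daniilidis & Salas (2023). They reverse the sweeping flow between level sets of regularized quasiconvex functions and show that it is injective and locally bi-Lipschitz. Their regularization supplies interior balls of a uniform radius, which a body with corners does not have. Our new ingredient is a family of sets in which each boundary point has an interior ball *proportional to its speed*. This permits corners and gives sharp constants.

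Table 1: Lipschitz bounds. $R$ and $r$ denote the circumradius and inradius.

| Map | Forward | Inverse |
|---|---|---|
| Radial, boundary only (Vrećica; Licht) | $r_{\rm o}^2/r_{\rm i}$ | $1/r_{\rm i}$ |
| **Sweeping, boundary only** (Thm. 4.2) | $r_{\rm o}$ | $1/r_{\rm i}$ |
| Gauge [GFM] | $2r_{\rm o}+r_{\rm o}^2/r_{\rm i}$ | $2/r_{\rm i}$ |
| **Sweeping** (Thm. 4.3(i)) | $\frac\pi2 r_{\rm o}$ | $2/r_{\rm i}$ |
| **Flattened sweeping** (Thm. 4.3(ii)) | $(1+\alpha)R$ | $3e^{\pi/\alpha}/r$ |
| Lower bound for any homeomorphism $\mathcal B\to\mathcal C$ | $R$ | $1/r$ |

## 3 Problem Statement

Norms are Euclidean and balls are closed. Write $\mathcal B^d$ for the unit ball of $\mathbb R^d$, and $\mathcal B=\mathcal B^n$. Let $\mathcal C\subset\mathbb R^n$ be compact and convex, with

$$\mathcal B(x^\circ,r_{\rm i})\subseteq\mathcal C\subseteq\mathcal B(x^\circ,r_{\rm o}),\qquad r_{\rm i}>0 .$$

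Its gauge is $\gamma(x)=\inf\{\lambda\ge0:x\in\lambda(\mathcal C-x^\circ)\}$, and the gauge mapping is $\Phi(z)=x^\circ+\|z\|z/\gamma(z)$. Let $r$ and $R$ be the inradius and circumradius of $\mathcal C$. If $x^\circ$ is an incenter, we can take $r_{\rm i}=r$ and $r_{\rm o}\le2R$. If it is a center of symmetry, we can take $r_{\rm i}=r$ and $r_{\rm o}=R$.

Fix a Lipschitz surjection $\Theta:\mathcal B\to\mathcal C$ with a Borel right inverse $\Theta^\dagger$. Draw $x\sim p_{\rm data}$, set $z_1=\Theta^\dagger(x)$, and draw $z_0$ from a prior on $\mathcal B$. Any coupling is allowed. Put

$$z_t=(1-t)z_0+tz_1,\qquad u(z,t)=\mathbb E[z_1-z_0\mid z_t=z].$$

The learned field $v_\theta$ is continuous on $\mathcal B\times[0,1]$ and $L_\theta$-Lipschitz in space. Its error is

$$\epsilon_\theta^2=\int_0^1\mathbb E\|v_\theta(z_t,t)-u(z_t,t)\|^2\,dt .$$

Generation starts from the prior and solves the reflected equation

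$$\dot Y_t\in v_\theta(Y_t,t)-N_{\mathcal B}(Y_t),\qquad Y_t\in\mathcal B, \tag{2}$$

where $N_{\mathcal B}$ is the outer normal cone. This equation has a unique absolutely continuous solution (Brezis, 1973; see also Xie et al., 2024). The output $\Theta(Y_1)$ always lies in $\mathcal C$. We write $p_\theta^\Theta$ for its law.

**Open issue:** Projecting an enclosing ball onto $\mathcal C$ gives a small forward constant, but it collapses everything outside $\mathcal C$ onto the boundary. The gauge mapping is invertible, but its distortion $L_\Phi L_{\Phi^{-1}}$ can have order $(r_{\rm o}/r_{\rm i})^2$. Can one map have forward constant $O(r_{\rm o})$ and inverse constant $O(1/r_{\rm i})$, uniformly in dimension?

## 4 Sweeping Flow Matching over Convex Sets

### 4.1 Sweeping Mapping between the Ball and a Convex Set

The construction identifies $\mathcal B$ with a hemisphere and $\mathcal C$ with the upper surface of a bipyramid. It then moves the first surface onto the second by small projections. Translate so that $x^\circ=0$, and set

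$$K=\{(x,s)\in\mathbb R^{n+1}:\gamma(x)+|s|/r_{\rm i}\le1\},\qquad P(x,s)=x,$$

$$E(t\omega)=\big(\sin(\pi t/2)\,\omega,\ \cos(\pi t/2)\big),\qquad t\in[0,1],\ \|\omega\|=1 .$$

**Definition 4.1 (Sweeping mapping).** For $J\ge1$, let $\rho_0,\dots,\rho_J$ be the geometric progression from $r_{\rm i}/\sqrt2$ to $r_{\rm o}$. Let $\Pi_j$ be the nearest-point projection onto

$$K_j=\operatorname{conv}(K\cup\rho_j\mathcal B^{n+1}).$$

Define

$$\Psi_J(z)=P\circ\Pi_0\circ\Pi_1\circ\cdots\circ\Pi_{J-1}\big(r_{\rm o}E(z)\big). \tag{3}$$

A *sweeping mapping* $\Psi$ is a uniform limit of a subsequence of $(\Psi_J)$.

Such limits exist by Arzelà–Ascoli, and our results hold for each of them. The underlying fact concerns boundaries.

**Theorem 4.2 (Sharp Parametrization of Convex Hypersurfaces).** *Let $K\subset\mathbb R^d$ be compact and convex, with $a\mathcal B^d\subseteq K\subseteq b\mathcal B^d$ and $a>0$. There is a homeomorphism $F:\mathbb S^{d-1}\to\partial K$ such that*

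$$a\|\omega-\omega'\|\le\|F(\omega)-F(\omega')\|\le b\|\omega-\omega'\|\qquad\text{for all }\omega,\omega'.$$

*If $K=-K$ has inradius $a$ and circumradius $b$, no homeomorphism improves either constant.*

**Theorem 4.3 (Optimal Bi-Lipschitz Property).** *The following hold for every $n$ and every $\mathcal C$.*

*(i) The sweeping mapping is a homeomorphism $\mathcal B\to\mathcal C$, and*

$$L_\Psi\le\tfrac\pi2\,r_{\rm o},\qquad L_{\Psi^{-1}}\le 2/r_{\rm i}.$$

*(ii) For each $\alpha\in(0,1]$, there is a homeomorphism $\Psi^{\alpha}:\mathcal B\to\mathcal C$ with*

$$L_{\Psi^\alpha}\le(1+\alpha)R,\qquad L_{(\Psi^\alpha)^{-1}}\le 3e^{\pi/\alpha}/r.$$

*(iii) Every homeomorphism $\Theta:\mathcal B\to\mathcal C$ has $L_\Theta\ge R$ and $L_{\Theta^{-1}}\ge1/r$.*

*In particular, the least distortion of a homeomorphism $\mathcal B\to\mathcal C$ lies between $R/r$ and $2\pi R/r$.*

**Remark 1 (Why convex hulls).** Suppose a boundary point of $\operatorname{conv}(K\cup\rho\mathcal B^d)$ is a convex combination that gives weight $\lambda$ to the ball. As $\rho$ varies, the boundary there moves with speed $\lambda$. The point also lies on an interior ball of radius $\lambda\rho$, so the curvature is at most $1/(\lambda\rho)$. Distances contract at a rate of speed times curvature, and $\lambda$ cancels. The total contraction is therefore at most $\exp\int_a^b d\rho/\rho=b/a$. Appendix A proves a discrete form of this heuristic that needs no smoothness.

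### 4.2 Training Phase

Each data point is encoded once, and ordinary flow matching is run on the encoded points. For $\Psi$, the encoder is $\Psi^{-1}$. For finite $J$, the following procedure is an exact right inverse of $\Psi_J$.

> **Algorithm 1 (Encoding).** Set $y_0=(x,r_{\rm i}(1-\gamma(x)))$. For $j=0,\dots,J-1$, let $\nu_j$ be the least-norm subgradient at $y_j$ of the gauge of $K_j$. Let $y_{j+1}$ be the last point of the ray $y_j+\mathbb R_{\ge0}\nu_j$ in $K_{j+1}$. Finally, replace the last coordinate of $y_J$ by its absolute value and return $E^{-1}(y_J/r_{\rm o})$.

### 4.3 Inference Phase

We solve (2) in the ball and apply (3) to the endpoint. Each projection is one convex program: $\Pi_j(y)=(x,s)+w$, where $(x,s,w)$ solves

$$\min\ \|y-(x,s)-w\|\quad\text{s.t.}\quad\gamma(x)+|s|/r_{\rm i}+\|w\|/\rho_j\le1. \tag{4}$$

No projection onto $\mathcal C$ or $K_j$ occurs during integration.

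## 5 Performance Analysis

Define

$$\Gamma(L)=\Big(\int_0^1e^{2Lt}\,dt\Big)^{1/2}\le e^L .$$

**Theorem 5.1 (Optimal Wasserstein Bound).** *For every distribution $p_{\rm data}$ on $\mathcal C$, every prior and coupling, and every field as in Sec. 3,*

$$\mathcal W_2(p_{\rm data},p^\Psi_\theta)\le\frac\pi2\,r_{\rm o}\,\Gamma(L_\theta)\,\epsilon_\theta,\qquad \mathcal W_2(p_{\rm data},p^{\Psi^\alpha}_\theta)\le(1+\alpha)R\,\Gamma(L_\theta)\,\epsilon_\theta. \tag{5}$$

*Moreover, for every $\mathcal C$ and every $L\ge0$,*

$$\inf_\Theta\ \sup\ \frac{\mathcal W_2(p_{\rm data},p_\theta^\Theta)}{\epsilon_\theta}=R\,\Gamma(L). \tag{6}$$

*The infimum is over bi-Lipschitz homeomorphisms $\mathcal B\to\mathcal C$. The supremum is over data distributions, priors, couplings and fields with $L_\theta\le L$ and $\epsilon_\theta>0$.*

The constant in the first bound is smaller than that in (1) by a factor of more than $r_{\rm o}/r_{\rm i}$, for every body. The inner radius no longer appears.

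The regularity guarantee for encoded data is also retained. If $p_{\rm data}(\mathcal B(x,s))\ge cs^k$ for small $s$, then the encoded law gives mass at least $c(r_{\rm i}s/2)^k$ to $\mathcal B(\Psi^{-1}(x),s)$ for small $s$. This follows from $L_{\Psi^{-1}}\le 2/r_{\rm i}$, as in [GFM, Prop. 5.1].

**Proposition 5.2 (Inference Complexity).** *For every $J\ge1$, the map $\Psi_J$ sends $\mathcal B$ onto $\mathcal C$, Algorithm 1 is a Borel right inverse, and the first bound in (5) holds for $\Psi_J$. Let $\ell=\log(\sqrt2r_{\rm o}/r_{\rm i})$ and $\delta\in(0,1]$. If $J\ge49\ell^3/\delta^2$, then*

$$\frac{r_{\rm i}}2\big(\|z-z'\|-\delta\big)\le\|\Psi_J(z)-\Psi_J(z')\|\le\frac\pi2r_{\rm o}\|z-z'\|. \tag{7}$$

*Generating a sample requires the integration of (2) and $J$ instances of (4).*

Stopping at finite $J$ therefore affects neither feasibility nor the error bound. It only allows points within distance $\delta$ to be merged. The number of projections depends polylogarithmically on $r_{\rm o}/r_{\rm i}$, and is independent of the dimension and the number of network evaluations.

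## 6 Sweeping Flow Matching beyond Convex Sets

▷ **Star-convex sets.** The quadratic radial bounds hold for all sets that are star-shaped with respect to a ball (Licht, 2024). In that class, no other map does better in general.

**Proposition 6.1.** *For every integer $m\ge2$, there is a compact planar set $\mathcal S\subseteq\mathcal B(0,r_{\rm o})$ that is star-shaped about every point of $\mathcal B(0,r_{\rm i})$, with $r_{\rm o}/r_{\rm i}=m+2$, such that every homeomorphism $\Theta:\mathcal B^2\to\mathcal S$ has $L_\Theta\ge r_{\rm o}^2/(4\pi r_{\rm i})$.*

▷ **Geodesic-convex sets.** In constant curvature, the forward constant remains independent of the inner radius.

**Proposition 6.2.** *Let $\mathcal U$ be compact and geodesically convex, and let it lie between concentric geodesic balls of radii $0<r_{\rm i}\le r_{\rm o}$. There is a homeomorphism $\mathcal B\to\mathcal U$ whose forward and inverse constants are at most:*

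- *$\frac\pi2\tan r_{\rm o}$ and $2\sec^2r_{\rm o}/\tan r_{\rm i}$ on the unit sphere, provided $r_{\rm o}<\pi/2$;*
- *$\frac\pi4\sinh 2r_{\rm o}$ and $2/\tanh r_{\rm i}$ in hyperbolic space of curvature $-1$.*

## 7 Separation from the Gauge Mapping

Two examples show that a sharper analysis of the gauge mapping could not give our results.

**Proposition 7.1 (Preconditioning Does Not Suffice).** *Let $\mathcal C=[-1,1]^n$ with $n$ even. For every interior point $x^\circ$ and every invertible matrix $A$, the map $\Phi_A(z)=x^\circ+\|z\|Az/\gamma(Az)$ has $L_{\Phi_A}\ge n/4$.*

On the same cube, $L_\Psi\le\frac\pi2\sqrt n$ and $L_{\Psi^{-1}}\le2$.

**Proposition 7.2 (The Loss in (1) Occurs).** *Let $\mathcal C_n=\{x\in\mathcal B:|\langle x,e_1\rangle|\le n^{-1/2}\}$ and $x^\circ=0$. Use the uniform prior and the independent coupling. There are data distributions and fields with*

$$L_\theta\le2,\qquad\epsilon_\theta=O(n^{-1/2}),\qquad\liminf_{n\to\infty}\mathcal W_2(p_{\rm data},p_\theta^\Phi)>0 .$$

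With the sweeping mapping, any field with these values of $L_\theta$ and $\epsilon_\theta$ has Wasserstein error $O(n^{-1/2})$.

## 8 Conclusion and Limitations

Every convex body is bi-Lipschitz equivalent to the ball with distortion of order $R/r$, uniformly in dimension. This gives the optimal geometric factor in the Wasserstein bound for generation through the ball.

Four limitations remain.

1. The sweeping mapping requires convex programs, whereas the gauge mapping often has a closed form. It is exactly injective only in the limit. We report no experiments.
2. Changing the map changes the regression problem. Our comparisons hold at equal $\epsilon_\theta$ and $L_\theta$, and we do not prove that training attains equal values.
3. The exact lower bound in (6) lets the prior vary. Its proof uses point masses.
4. We do not know the best absolute constants in Theorem 4.3(i), or the best dependence on $\alpha$ in part (ii).

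## References

[GFM] Anonymous. Gauge flow matching: Efficient constrained generative modeling over general convex set and beyond. Double-blind review version.

L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. arXiv:2305.16860, 2023.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

A. Daniilidis, D. Salas. Steepest geometric descent for regularized quasiconvex functions. arXiv:2310.01364, 2023.

J. A. Griepentrog, W. Höppner, H.-C. Kaiser, J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note di Matematica* 28, 2008.

Y. Guan, K. Balasubramanian, S. Ma. Mirror flow matching with heavy-tailed priors for generative modeling on convex domains. arXiv:2510.08929, 2025.

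E. Liang, M. Chen, S. H. Low. Low complexity homeomorphic projection to ensure neural-network solution feasibility for optimization over (non-)convex set. *ICML*, 2023.

M. W. Licht. On the geometry of star domains and the spectra of Hodge–Laplace operators. arXiv:2411.01655, 2024.

J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

D. Tabas, B. Zhang. Computationally efficient safe reinforcement learning for power systems. *American Control Conference*, 2022.

F. A. Toranzos. Radial functions of convex and star-shaped bodies. *Amer. Math. Monthly* 74, 1967.

S. Vrećica. A note on starshaped sets. *Publ. Inst. Math. (Beograd)* 29, 1981.

T. Xie et al. Reflected flow matching. arXiv:2405.16577, 2024.

## Appendix A: Sweeping Mapping over General Convex Sets

### A.1 One Projection

**Lemma 1.** *Let $K,Z\subset\mathbb R^d$ be nonempty, compact and convex. Let $\rho>0$, $\eta\ge0$ and $\sigma=(1+\eta)\rho$. Put $K^+=\operatorname{conv}(K\cup(Z+\sigma\mathcal B^d))$, and let $K^-$ be a compact convex set with*

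$$K\cup(Z+\rho\mathcal B^d)\subseteq K^-\subseteq K^+ .$$

*Then the projection $\Pi$ onto $K^-$ maps $\partial K^+$ onto $\partial K^-$. For all $y,y'\in\partial K^+$,*

$$\frac\rho\sigma\|y-y'\|-3\rho\eta^{3/2}\le\|\Pi y-\Pi y'\|\le\|y-y'\|. \tag{8}$$

*Proof.* A point outside $K^-$ projects to $\partial K^-$. A point of $\partial K^+\cap K^-$ already lies in $\partial K^-$. Conversely, an outer normal ray from $x\in\partial K^-$ meets $\partial K^+$, and every point of that ray projects to $x$. This proves the first claim. The upper bound in (8) is the nonexpansiveness of projection.

For the lower bound, let $D=\|y-y'\|>0$ and $e=y-\Pi y$. We claim that

$$\langle e,y-y'\rangle\le\frac{\sigma-\rho}{2\sigma}D^2+\sqrt2\,\rho\,\eta^{3/2}D. \tag{9}$$

We may assume $e\ne0$. Write

$$y=c+\lambda\sigma w,\qquad c=(1-\lambda)p+\lambda q,$$

with $p\in K$, $q\in Z$, $\|w\|\le1$ and $\lambda\in[0,1]$. Since $y\notin K$, we have $\lambda>0$. By convexity,

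$$\mathcal B(c,\lambda\sigma)\subseteq K^+,\qquad\mathcal B(c,\lambda\rho)\subseteq K^-.$$

Neither $y$ nor $y'$ lies in the interior of the first ball. Hence $\|w\|=1$ and $\|y'-y+\lambda\sigma w\|^2\ge\lambda^2\sigma^2$. Expanding the square gives

$$\langle w,y-y'\rangle\le\frac{D^2}{2\lambda\sigma}. \tag{10}$$

The unit vector $\nu=e/\|e\|$ is an outer normal to $K^-$ at $\Pi y$, and $c+\lambda\rho\nu\in K^-$. Thus $\langle\nu,\Pi y\rangle\ge\langle\nu,c\rangle+\lambda\rho$, and

$$0<\|e\|=\langle\nu,y-\Pi y\rangle\le\lambda\big(\sigma\langle\nu,w\rangle-\rho\big).$$

It follows that

$$\|e\|\le\lambda(\sigma-\rho)\le\eta\rho,\qquad\|\nu-w\|^2\le2(1-\rho/\sigma)\le2\eta. \tag{11}$$

Now write $e=\|e\|w+\|e\|(\nu-w)$. Applying (10) and (11) gives (9).

The same bound holds for $\langle e',y'-y\rangle$, where $e'=y'-\Pi y'$. Therefore

$$
\begin{aligned}
D\,\|\Pi y-\Pi y'\|&\ge\langle\Pi y-\Pi y',y-y'\rangle\\
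&=D^2-\langle e,y-y'\rangle-\langle e',y'-y\rangle\\
&\ge\frac\rho\sigma D^2-2\sqrt2\,\rho\,\eta^{3/2}D .
\end{aligned}
$$

Divide by $D$. ∎

### A.2 Proof of Theorem 4.2

Put $\ell=\log(b/a)$, $1+\eta=e^{\ell/J}$, $\rho_j=a(1+\eta)^j$ and $K_j=\operatorname{conv}(K\cup\rho_j\mathcal B^d)$. Then $K_0=K$ and $K_J=b\mathcal B^d$. Let $\Pi_j$ be the projection onto $K_j$, and define

$$F_J(\omega)=\Pi_0\circ\cdots\circ\Pi_{J-1}(b\omega).$$

By Lemma 1 with $Z=\{0\}$, this is a $b$-Lipschitz surjection $\mathbb S^{d-1}\to\partial K$.

Fix $\omega,\omega'$, and let $D_j$ be the distance between their images on $\partial K_j$. By (8),

$$D_j/\rho_j\ge D_{j+1}/\rho_{j+1}-3\eta^{3/2}.$$

Summing over $j$ gives

$$\|F_J(\omega)-F_J(\omega')\|\ge a\big(\|\omega-\omega'\|-\delta_J\big),\qquad\delta_J=3J\eta^{3/2}. \tag{12}$$

For $J\ge\ell$ we have $\eta\le(e-1)\ell/J$, so

$$\delta_J\le7\ell^{3/2}J^{-1/2}. \tag{13}$$

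By Arzelà–Ascoli, a subsequence of $(F_J)$ converges uniformly to a map $F$. Since $\delta_J\to0$, this map satisfies both claimed inequalities. It is onto: given $x\in\partial K$, choose $\omega_J$ with $F_J(\omega_J)=x$ and pass to a further convergent subsequence.

For sharpness, let $K=-K$ have inradius $a$ and circumradius $b$, and let $G:\mathbb S^{d-1}\to\partial K$ be a homeomorphism. Since $\partial K$ has diameter $2b$, we have $L_G\ge b$. Also, $K$ lies in a slab $|\langle x,\nu\rangle|\le a$ for some unit vector $\nu$. Apply the Borsuk–Ulam theorem to the projection of $G$ onto $\nu^\perp$. It gives $\omega$ such that $G(\omega)-G(-\omega)$ is parallel to $\nu$. Hence $\|G(\omega)-G(-\omega)\|\le2a=a\|\omega-(-\omega)\|$. ∎

### A.3 Proof of Theorem 4.3

For a convex body $Q\subset\mathbb R^{n+1}$, write $\partial_+Q=\partial Q\cap\{s\ge0\}$. We use three facts.

**(a) Lifting.** Suppose $\mathcal B(x^\circ,h)\subseteq\mathcal C$, and let

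$$K=\{(x,s):\gamma(x-x^\circ)+|s|/h\le1\}.$$

This is the convex hull of $\mathcal C\times\{0\}$ and the points $(x^\circ,\pm h)$. Since $\gamma(x)\le\|x\|/h$, it contains the ball of radius $h/\sqrt2$ about $(x^\circ,0)$. By subadditivity, $\gamma$ is $1/h$-Lipschitz. So $\partial_+K$ is the graph over $\mathcal C$ of the 1-Lipschitz function $h(1-\gamma(x-x^\circ))$. Consequently $P:\partial_+K\to\mathcal C$ is a bijection with

$$\|y-y'\|/\sqrt2\le\|Py-Py'\|\le\|y-y'\|. \tag{14}$$

**(b) Symmetry.** Suppose the sets $K^\pm$ in Lemma 1 are invariant under $s\mapsto-s$. By uniqueness of nearest points, $\Pi$ commutes with this reflection. It also preserves each of the half-spaces $\{s\ge0\}$ and $\{s\le0\}$. Otherwise, the mirror image of $\Pi y$ would be a different point of $K^-$ at least as close to $y$.

If $x\in\partial_+K^-$ has a preimage with $s<0$, then $x$ lies in $\{s=0\}$, and the mirrored preimage also maps to $x$. Hence $\Pi(\partial_+K^+)=\partial_+K^-$.

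**(c) Surfaces of revolution.** Let $H(t\omega)=(\phi(t)\omega,\chi(t))$, where $\|\omega\|=1$ and $\phi(0)=0$. Then

$$
\begin{aligned}
\|H(t\omega)-H(t'\omega')\|^2&=|\phi(t)-\phi(t')|^2+|\chi(t)-\chi(t')|^2+\phi(t)\phi(t')\|\omega-\omega'\|^2,\\
\|t\omega-t'\omega'\|^2&=|t-t'|^2+tt'\|\omega-\omega'\|^2 .
\end{aligned} \tag{15}
$$

*Proof of (i).* For $H=E$, the first two terms in (15) sum to $4\sin^2(\pi|t-t'|/4)$. On $[0,1]$, both $2\sin(\pi t/4)$ and $\sin(\pi t/2)$ lie between $t$ and $\pi t/2$. Thus $E$ is a bijection onto the upper hemisphere with

$$\|z-z'\|\le\|E(z)-E(z')\|\le\tfrac\pi2\|z-z'\|. \tag{16}$$

Take $x^\circ=0$ and $h=r_{\rm i}$ in (a). Then Sec. A.2 applies with $a=r_{\rm i}/\sqrt2$ and $b=r_{\rm o}$, and $\Psi_J=P\circ F_J\circ E$. By (a) and (b), this map sends $\mathcal B$ onto $\mathcal C$. Combining (12), (14) and (16) gives

$$\frac{r_{\rm i}}2\big(\|z-z'\|-\delta_J\big)\le\|\Psi_J(z)-\Psi_J(z')\|\le\frac\pi2r_{\rm o}\|z-z'\|. \tag{17}$$

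As in Sec. A.2, every uniform subsequential limit is onto and satisfies (17) with $\delta_J$ replaced by $0$.

*Proof of (ii).* We replace the hemisphere by the top of a thickened disk. Place the circumcenter of $\mathcal C$ at the origin and let $x^\circ$ be an incenter. Identify $\mathbb R^n$ with $\{s=0\}$, and set

$$\tau=2\alpha R/\pi,\qquad h=\min(r,\tau),\qquad Q=R\mathcal B+\tau\mathcal B^{n+1}.$$

Since $\tau\le R$ and $r\le R$, we have $h/\tau\ge r/R$. The bipyramid $K$ from (a) lies in $Q$. We join $K$ to $Q$ by two chains of sets, all invariant under $s\mapsto-s$.

The first chain is $K_j=\operatorname{conv}(K\cup(x^\circ+\rho_j\mathcal B^{n+1}))$, where $\rho_0,\dots,\rho_J$ is geometric from $h/\sqrt2$ to $\tau$. It starts at $K_0=K$. Lemma 1 applies with $Z=\{x^\circ\}$, and the factors $\rho/\sigma$ multiply to $h/(\sqrt2\tau)$.

The second chain is

$$K_j'=\operatorname{conv}\big(K\cup(Z_j+\tau\mathcal B^{n+1})\big),\qquad Z_j=(1-j/J)x^\circ+(j/J)R\mathcal B .$$

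It runs from $K_0'=K_J$ to $K'_J=Q$. Because $x^\circ\in R\mathcal B$,

$$Z_j\subseteq Z_{j+1}\subseteq Z_j+(2R/J)\mathcal B^{n+1}.$$

For $J>2R/\tau$, Lemma 1 therefore applies to $K'_j\subseteq K'_{j+1}$ with $Z=Z_{j+1}$, $\sigma=\tau$ and $\rho=\tau-2R/J$. These factors multiply to $(1-2R/(\tau J))^J$, which tends to $e^{-\pi/\alpha}$.

Each of the $2J$ steps has additive error $O(J^{-3/2})$, so the total error tends to zero. By (b) and Arzelà–Ascoli, a subsequence of the composed projections converges to a 1-Lipschitz surjection $F:\partial_+Q\to\partial_+K$ with

$$\|F(y)-F(y')\|\ge\frac{h}{\sqrt2\tau}e^{-\pi/\alpha}\|y-y'\|.$$

The meridian of $\partial_+Q$ is the segment from $(0,\tau)$ to $(R,\tau)$, followed by a quarter circle ending at $(R+\tau,0)$. Its length is $M=R+\pi\tau/2=(1+\alpha)R$. Parametrize it by $(\phi(t),\chi(t))$, $t\in[0,1]$, at constant speed $M$.

The function $\phi$ is concave, so $Rt\le\phi(t)\le Mt$. Both coordinates are monotone, so each chord has length between $M|t-t'|/\sqrt2$ and $M|t-t'|$. By (15), the resulting bijection $H:\mathcal B\to\partial_+Q$ satisfies

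$$(R/\sqrt2)\|z-z'\|\le\|H(z)-H(z')\|\le M\|z-z'\|.$$

Set $\Psi^\alpha=P\circ F\circ H$. This map is onto and $M$-Lipschitz. It multiplies every distance by at least

$$\frac{1}{\sqrt2}\cdot\frac{h\,e^{-\pi/\alpha}}{\sqrt2\,\tau}\cdot\frac R{\sqrt2}\ge\frac r3e^{-\pi/\alpha}.$$

*Proof of (iii).* We have $\mathcal C\subseteq\mathcal B(\Theta(0),L_\Theta)$, so $L_\Theta\ge R$. Some $x\in\partial\mathcal C$ lies within distance $r$ of $\Theta(0)$. By invariance of domain, $\|\Theta^{-1}(x)\|=1$. Hence $L_{\Theta^{-1}}\ge1/r$. ∎

## Appendix B: Non-convex Constraints

### B.1 Proof of Proposition 6.1

In polar coordinates, put

$$\varrho(\vartheta)=\tfrac{r_{\rm o}}4(3+\sin m\vartheta),\qquad g(x)=\|x\|/\varrho(\vartheta),\qquad\mathcal S=\{g\le1\}.$$

Since $r_{\rm o}/2\le\varrho\le r_{\rm o}$, away from the origin we have

$$\|\nabla g\|\le1/\varrho+|\varrho'|/\varrho^2\le(m+2)/r_{\rm o}=1/r_{\rm i}.$$

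For $x\in\mathcal S$, $\|y\|\le r_{\rm i}$ and $t\in[0,1]$, it follows that $g((1-t)x+ty)\le(1-t)g(x)+t\le1$. So $\mathcal S$ is star-shaped about $y$.

The curve $\partial\mathcal S$ has length at least $\int_0^{2\pi}|\varrho'|=mr_{\rm o}$. A homeomorphism $\Theta$ maps the unit circle onto this curve. Hence $L_\Theta\ge mr_{\rm o}/(2\pi)\ge r_{\rm o}^2/(4\pi r_{\rm i})$. ∎

### B.2 Proof of Proposition 6.2

Use the gnomonic chart on the sphere and the Klein chart in hyperbolic space, centered at the common center of the balls. Both charts send geodesics to straight lines, so the image of $\mathcal U$ is convex.

The gnomonic chart sends radius $t$ to $\tan t$. Its singular values are $\sec^2t$ and $\sec t$, which lie in $[1,\sec^2r_{\rm o}]$. The Klein chart sends $t$ to $\tanh t$. Its singular values are $\operatorname{sech}^2t$ and $\operatorname{sech}t$, which lie in $[\operatorname{sech}^2r_{\rm o},1]$. Since both $\mathcal U$ and its image are convex, these bounds hold for distances as well. Apply Theorem 4.3(i) to the image and compose with the inverse chart. ∎

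## Appendix C: Theoretical Analysis of Generation

### C.1 Proof of Theorem 5.1

*Upper bounds.* Let $q_t$ be the law of $z_t$. Differentiating $\mathbb Ef(z_t)$ for smooth $f$ shows that $\partial_tq_t+\nabla\cdot(uq_t)=0$ weakly. Also, $\|u\|\le2$.

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a narrowly continuous probability solution of this equation with $\int_0^1\!\int\|u\|^2dq_t\,dt<\infty$ gives the time marginals of a random absolutely continuous curve $X$ satisfying $\dot X_t=u(X_t,t)$ for almost every $t$. By continuity, $X$ almost surely stays in $\mathcal B$.

Solve (2) from $Y_0=X_0$. Every $\xi\in N_{\mathcal B}(Y_t)$ satisfies $\langle\xi,Y_t-X_t\rangle\ge0$. Therefore, for almost every $t$,

$$\frac d{dt}\|Y_t-X_t\|\le L_\theta\|Y_t-X_t\|+\|(v_\theta-u)(X_t,t)\|.$$

Grönwall's inequality gives

$$\|Y_1-X_1\|\le\int_0^1e^{L_\theta(1-t)}\|(v_\theta-u)(X_t,t)\|\,dt.$$

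By Cauchy–Schwarz, $\mathbb E\|Y_1-X_1\|^2\le\Gamma(L_\theta)^2\epsilon_\theta^2$. Since $\Theta(X_1)\sim p_{\rm data}$,

$$\mathcal W_2(p_{\rm data},p_\theta^\Theta)\le L_\Theta\,\Gamma(L_\theta)\,\epsilon_\theta. \tag{18}$$

Theorem 4.3 now gives (5). Letting $\alpha\to0$ gives the upper bound in (6).

*Lower bound.* Fix $\Theta$ and distinct points $z,z'\in\mathcal B$. Take the prior $\delta_z$ and the data distribution $\delta_{\Theta(z)}$, so that $u(z,t)=0$. With $\Gamma=\Gamma(L)$, let

$$v_\theta(y,t)=L(y-z)+\Gamma^{-2}e^{L(1-t)}(z'-z).$$

Then $\epsilon_\theta=\|z'-z\|/\Gamma$. The trajectory is $Y_t=z+\beta(t)(z'-z)$, where

$$\beta(t)=\Gamma^{-2}\int_0^te^{L(t-s)}e^{L(1-s)}\,ds.$$

The function $\beta$ increases from $0$ to $1$, so the trajectory stays in $\mathcal B$ and ends at $z'$. The ratio in (6) equals $\Gamma\|\Theta(z)-\Theta(z')\|/\|z-z'\|$. Its supremum over $z,z'$ is $\Gamma L_\Theta\ge\Gamma R$. ∎

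### C.2 Proof of Proposition 5.2

Surjectivity and the forward bound were proved in Sec. A.3. In Algorithm 1, $\nu_j$ is a nonzero outer normal to $K_j$ at $y_j$. Thus $y_{j+1}\in\partial K_{j+1}$ and $\Pi_jy_{j+1}=y_j$. If $y_J$ has negative last coordinate, then $y_0\in\{s=0\}$ by fact (b), and reflecting $y_J$ leaves its image unchanged. The algorithm is therefore a right inverse.

The least-norm subgradient is a Borel function of the point. The exit time of the ray is upper semicontinuous in its starting point and direction. So the algorithm is Borel, and (18) applies.

Finally, $\ell\ge\log\sqrt2$, so $J\ge49\ell^3/\delta^2$ implies $J\ge\ell$. By (13), $\delta_J\le\delta$, and (17) gives (7). ∎

### C.3 Proof of Proposition 7.1

Write $c=x^\circ$ and $M=A^{-1}$. For $x\in\partial\mathcal C$,

$$\Phi_A^{-1}(x)=M(x-c)/\|M(x-c)\|.$$

For $j\le n/2$, fix $x_j\in\{\pm1\}$ with $|x_j-c_j|\ge1$. Choose the other coordinates as independent uniform signs. Then $\mathbb E\|M(x-c)\|^2\ge\sum_{j>n/2}\|Me_j\|^2$. Hence some such vertex $x$ and some index $i>n/2$ satisfy

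$$\|M(x-c)\|\ge\sqrt{n/2}\,\|Me_i\|.$$

For $t\in[0,1]$, the path

$$x(t)=c+(1-t)(x-c)+t(x_i-c_i)e_i$$

stays in a facet of the cube and has speed at least $\sqrt{n/2}$. Normalization removes the velocity component parallel to $M(x-c)$. So at $t=0$, the preimage of the path has speed at most

$$2\|Me_i\|/\|M(x-c)\|\le2/\sqrt{n/2}.$$

The ratio of the two speeds is at least $n/4$. ∎

### C.4 Proof of Proposition 7.2

Let $p_{\rm data}$ be the image under $\Phi$ of the uniform law on $\mathcal B$. Then $z_0$ and $z_1$ are independent and uniform. Put

$$m_t^2=t^2+(1-t)^2\ge\tfrac12,\qquad k_t=\dot m_t/m_t=(2t-1)/m_t^2\in[-1,1],$$

and take

$$v_\theta(z,t)=k_tz-\langle z,e_1\rangle e_1 .$$

This field is 2-Lipschitz.

*Velocity error.* Let

$$\xi=(1-\|z_0\|^2)+(1-\|z_1\|^2)+|\langle z_0,z_1\rangle| .$$

We have $\mathbb E(1-\|z_0\|^2)^2=8/((n+2)(n+4))$ and $\mathbb E\langle z_0,z_1\rangle^2\le1/n$, so $\mathbb E\xi^2=O(1/n)$. Expanding the inner products gives

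$$\big|\|z_t\|^2-m_t^2\big|\le\xi,\qquad|\langle z_t,z_1-z_0\rangle-(2t-1)|\le\xi .$$

Define $T=\langle z_t/\|z_t\|,\ z_1-z_0-k_tz_t\rangle$. Then $|T|\le\min(3,\,2\xi/\|z_t\|)$. If $\xi\le1/4$, then $\|z_t\|\ge1/2$. Hence $|T|\le12\xi$ in all cases.

By orthogonal invariance, $u(z,t)$ is parallel to $z$. It follows that $\|u(z_t,t)-k_tz_t\|=|\mathbb E[T\mid z_t]|$. Together with $\mathbb E\langle z_t,e_1\rangle^2\le1/n$, this gives $\epsilon_\theta^2=O(1/n)$.

*Generation error.* The solution $Y_t=m_t\operatorname{diag}(e^{-t},1,\dots,1)Y_0$ stays in $\mathcal B$, so no reflection occurs. On this body,

$$\|\Phi(z)\|=\frac{\|z\|^2}{\max(\|z\|,\sqrt n\,|\langle z,e_1\rangle|)} .$$

For uniform $z$, the pair $(\|z\|,\sqrt n\langle z,e_1\rangle)$ converges in law to $(1,g)$, where $g$ is standard normal. Since the norm is 1-Lipschitz and $\|\Phi\|\le1$,

$$\mathcal W_2(p_{\rm data},p^\Phi_\theta)\ge\mathbb E\|\Phi(Y_1)\|-\mathbb E\|\Phi(z_1)\|\longrightarrow\mathbb E\min(1,e/|g|)-\mathbb E\min(1,1/|g|)>0 .\qquad∎$$
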